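\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Def}{Def}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\z}{\mathbf{z}}

\title{Knowledge Integrated Support Vector Machines\\ with Minimax Optimal Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast a classifier can approach the maximal utility when prior knowledge is encoded in misclassification costs. Chen and Gao obtained a logarithmic rate in the sample size $m$, assuming a bounded input density on $[0,1]^n$ and an optimal classifier in the Sobolev space $H^s$. Under the same assumptions, we prove that their support vector machine, run with a rational quadratic kernel, converges at the rate $(\log m/m)^{2s/n}$ for all $n\ge2$ and $0<s<1/2$. No algorithm has a better worst-case rate, even by a logarithmic factor. No noise condition is needed, and for $n\ge3$ one choice of parameters is optimal for every $s$. For $n=1$ we also obtain matching bounds, except at $s=1/4$, where they differ by a factor $\sqrt{\log m}$.
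\end{abstract}

\section{Introduction}

In many applications of classification, some errors matter more than others. Lin et al.\ \cite{LLW} adapted support vector machines (SVMs) to costs that depend on the label. Chen and Gao \cite{CG} also let a domain expert mark a region in which a missed positive case is especially harmful. They combined these costs into a utility function and showed that a weighted SVM, which they call the knowledge-based SVM, maximizes the utility in the limit.

Their quantitative guarantee is very slow. It uses a Gaussian kernel of fixed width, and assumes that the inputs have a bounded density on $[0,1]^n$ and that the optimal classifier is the restriction of a function in $H^s(\R^n)$. The stated rate is $(\log m)^{-s}$. Polynomial rates under assumptions of this type are known for Gaussian kernels of shrinking width \cite{XZ} and for Sobolev kernels \cite{Lou,Wang}. To our knowledge, however, the optimal rate has not been identified and no SVM has been shown to reach it, even for equal costs.

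We settle both questions for $n\ge2$. The minimax rate is $(\log m/m)^{2s/n}$, and the knowledge-based SVM attains it with
\[
K(x,x')=\Big(1+\frac{|x-x'|^2}{\sigma^2}\Big)^{-(n-\alpha)/2},\qquad
\sigma\asymp\Big(\frac{\log m}{m}\Big)^{1/n},\qquad C\asymp\frac{m}{\log m},
\]
where $C$ is the trade-off parameter and $2s\le\alpha<\min\{2,n/2\}$. The assumptions on the distribution are those of \cite{CG}, and the classifier solves the same convex program with a different kernel. Some change is necessary: we show that the kernel and tuning of \cite{CG} give only a logarithmic rate in the worst case.

The usual analysis of an SVM bounds its excess hinge risk. We work instead with the optimality conditions. A fractional Laplacian maps the kernel above to a multiple of a probability density, so these conditions resemble an obstacle problem. We subtract the effect of sampling, which is uniformly small, and test the remaining equation against a truncation of its solution. Only the sign of the solution matters, so the sample error merely has to stay below a constant. It does not appear as a summand in the final bound.

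Section 2 fixes the setting and reviews earlier rates. Section 3 introduces the kernel, carries out the error analysis and proves the lower bound; the main results are Theorems \ref{thm:main} and \ref{thm:lower}. Section 4 discusses their scope and the Gaussian kernel, and Section 5 concludes.

\section{Background}

We first introduce notation, then recall the knowledge-based SVM, and finally describe what is known about its rate.

\subsection{Notations and Preliminaries}

Let $X=[0,1]^n$ and $Z=X\times\{1,-1\}$. The sample $\z=(x_i,y_i)_{i=1}^m$ consists of independent copies of a pair $(\mathcal X,\mathcal Y)$ with law $\rho$ on $Z$. We write $\rho_X$ for the law of $\mathcal X$ and fix a version of $\eta(x)=\Pr(\mathcal Y=1\mid\mathcal X=x)$. We set $\sgn(0)=1$. The closed Euclidean ball is denoted by $B(x,r)$, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ are the Lebesgue norms on $\R^n$. For $0<s<1$ put
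\[
\omega(f,h)=\|f(\cdot+h)-f\|_1,\qquad
[f]_s^2=\iint\frac{|f(x)-f(x')|^2}{|x-x'|^{n+2s}}\,dx\,dx',\qquad
\|f\|_{H^s}^2=\|f\|_2^2+[f]_s^2 .
\]
For an indicator function,
\begin{equation}\label{eq:per}
[\one_E]_s^2=\int\omega(\one_E,h)\,|h|^{-n-2s}\,dh .
\end{equation}
In particular $[\one_X]_s<\infty$ for $s<1/2$. The letter $c$ denotes a positive constant that may change from line to line.

\subsection{The Knowledge-based SVM}

Prior knowledge is represented by a known measurable cost function $w:Z\to[w_{\min},w_{\max}]$, where $0<w_{\min}\le w_{\max}<\infty$. The setting of \cite{CG} is the case
\[
w(x,-1)=1,\qquad w(x,1)=\begin{cases}\hat c\,c^-/c^+,&x\in\mathcal A_+,\\ c^-/c^+,&x\notin\mathcal A_+,\end{cases}
\]
where $\mathcal A_+$ is the expert's region and $c^+,c^-,\hat c$ are given costs.\footnote{The displayed loss in \cite{CG} gives negative examples the weight $c^-/c^+$. Their utility function, and their proof that $f_q$ minimizes the expected loss, use the weight $1$. We follow the latter.}

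\begin{definition}
The \textbf{utility} of a classifier $f:X\to\{1,-1\}$ is
$\mathcal U(f)=-\E[w(\mathcal X,\mathcal Y)\one(f(\mathcal X)\ne\mathcal Y)]$.
\end{definition}

Put $\Delta(x)=w(x,1)\eta(x)-w(x,-1)(1-\eta(x))$. Conditioning on $\mathcal X$ shows that $f_q=\sgn\Delta$ maximizes the utility, and that the \textbf{utility deficit} of a real function $f$ is
\begin{equation}\label{eq:def}
\Def(f):=\mathcal U(f_q)-\mathcal U(\sgn f)=\int_{\{\sgn f\ne f_q\}}|\Delta|\,d\rho_X .
\end{equation}
For $w\equiv1$ this is the excess misclassification error.

\begin{definition}[\cite{CG}]
Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, let $C>0$, and write $w_i=w(x_i,y_i)$. The \textbf{knowledge-based SVM} is
\begin{equation}\label{eq:svm}
f_\z=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{2C}\|f\|_K^2+\frac1m\sum_{i=1}^m w_i\,(1-y_if(x_i))_+\Big\}.
\end{equation}
\end{definition}

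Zero is a subgradient of the objective at $f_\z$. Hence there are $a_i\in[0,1]$ with
\begin{equation}\label{eq:kkt}
f_\z=\frac Cm\sum_{i=1}^m a_iw_iy_iK(\cdot,x_i),\qquad
a_i>0\Rightarrow y_if_\z(x_i)\le1,\qquad a_i<1\Rightarrow y_if_\z(x_i)\ge1 .
\end{equation}

Fix $C_0\ge1$. The next definition collects the assumptions on $\rho$ made in the rate theorem of \cite{CG}, the last corollary of their Section 3.

\begin{definition}
The class $\mathcal P(s,R)$ consists of all $\rho$ such that $\rho_X$ has a density bounded by $C_0$, and $f_q$ agrees almost everywhere on $X$ with some $\tilde f_q$ satisfying $\|\tilde f_q\|_{H^s}\le R$.
\end{definition}

A function in $H^{1/2}$ that takes only the values $\pm1$ on a cube is almost everywhere constant there \cite{Bre}. We therefore assume $0<s<1/2$ throughout.

\subsection{Known Learning Rates}

The logarithmic rate of \cite{CG} follows the analysis of Wu and Zhou \cite{WZ}, and comes from the slow approximation by a fixed Gaussian kernel found by Smale and Zhou \cite{SZ}.

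Steinwart and Scovel \cite{SS} obtained polynomial rates under a geometric noise condition by letting the width $\sigma$ shrink. Xiang and Zhou \cite{XZ} did so under a Sobolev condition. On $\mathcal P(s,R)$, smoothing $f_q$ at scale $\sigma$ costs $O(\sigma^{2s})$. Inserting this into the oracle inequalities for Gaussian kernels \cite[Chapter 8]{SC} gives exponents arbitrarily close to $2s/(n+4s)$, or to $2s/(n+2s)$ under the strongest Tsybakov noise condition. Loustau \cite{Lou} obtained polynomial rates for Sobolev kernels under a Besov condition on the Bayes rule, which is the setting closest to ours. For weighted losses, Wang \cite[Corollary 3.3]{Wang} gives the rate $m^{-s/(2r)}$ with a Mat\'ern kernel of Sobolev order $r>n/2$, so the exponent is below $s/n$. All of these analyses pass through the excess surrogate risk.

Minimax results are available for related classes. Scott and Nowak \cite{SN} showed that dyadic trees attain the nearly optimal rate $(\log m/m)^{1/n}$ for boundaries of box-counting dimension $n-1$. Lecu\'e \cite{Lec} treated Bayes rules with sparse dyadic expansions under a strong margin condition. Lai et al.\ \cite{Lai} proved optimality of kernel classifiers when $\eta$ is smooth. In $\mathcal P(s,R)$ the function $\eta$ need not be continuous anywhere, and the decision boundary may be dense in $X$.

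\section{Classifier Design Based on Rational Quadratic Kernels}

We begin with the properties of the kernel. We then bound the utility deficit of \eqref{eq:svm}, and finally show that the bound cannot be improved.

\subsection{The Kernel}

Fix $0<\alpha<\min\{2,n\}$ and $0<\sigma\le1$, and let
\begin{equation}\label{eq:kernel}
G(x)=(1+|x|^2)^{-(n-\alpha)/2},\qquad K(x,x')=G\big((x-x')/\sigma\big).
\end{equation}
This is the rational quadratic, or inverse multiquadric, kernel. It is a scale mixture of Gaussian kernels and hence a Mercer kernel. Formula \eqref{eq:kkt} defines $f_\z$ on all of $\R^n$. Let $p$ be the probability density proportional to $(1+|x|^2)^{-(n+\alpha)/2}$. In this subsection, constants depend only on $n$ and $\alpha$.

The following identity for the fractional Laplacian is classical. It is the case $l=0$, $\mathbf a=(\frac{n-\alpha}2,\frac n2)$, $q=1$ of \cite[Corollary 2]{DKK}.

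\begin{lemma}\label{lem:LG}
There is $c_J>0$ such that, with $J(h)=c_J|h|^{-n-\alpha}$ and
\[
Lg(x)=\frac12\int\big(2g(x)-g(x+h)-g(x-h)\big)J(h)\,dh,
\]
we have $LG=p$ on $\R^n$.
\end{lemma}

By Fubini's theorem, $L(G*\nu)=p*\nu$ for every finite signed measure $\nu$. The formulas for $p$ and $J$ give
\begin{equation}\label{eq:pJ}
p\le cJ,\qquad J(h)\le c\,p(h)\ \text{ if }|h|\ge1,\qquad p(x')\le c\,p(x)\ \text{ if }|x-x'|\le1 .
\end{equation}
If $g$ and its first two derivatives are bounded, and $\phi$ is Lipschitz with compact support, then
\begin{equation}\label{eq:ibp}
\int\phi\,Lg\,dx=\mathcal Q(g,\phi):=\frac12\iint\big(g(x)-g(x')\big)\big(\phi(x)-\phi(x')\big)J(x-x')\,dx\,dx',
\end{equation}
and the double integral converges absolutely. To see this, restrict $J$ to $|h|>r$, symmetrize in $x$ and $x'$, and let $r\to0$ by dominated convergence.

\begin{definition}
A finite signed measure $\nu$ on $\R^n$ is \textbf{$\varepsilon$-light} if $|\nu|(B(x,1))\le\varepsilon$ for all $x$.
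\end{definition}

\begin{lemma}\label{lem:light}
If $\nu$ is $\varepsilon$-light, then for every measurable $F\ge0$,
\begin{equation}\label{eq:spread}
\int\Big(\int_{B(x,1)}F\Big)\,d|\nu|(x)\le\varepsilon\int F .
\end{equation}
Moreover, $\|\nabla(G*\nu)\|_\infty\le c\,(\varepsilon\|G*\nu\|_\infty)^{1/2}$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:spread} follows from Fubini's theorem. The function $H(x)=(1+|x|)^{\alpha-n-2}$ is integrable because $\alpha<2$, and $|\nabla^2G(x)|\le cH(x)\le c\int_{B(x,1)}H$. Applying \eqref{eq:spread} to translates of $H$ gives $\|\nabla^2(G*\nu)\|_\infty\le c\varepsilon$. By Taylor's formula, $\|\nabla(G*\nu)\|_\infty\le2\|G*\nu\|_\infty/t+c\varepsilon t$ for every $t>0$. Now optimize over $t$.
\end{proof}

\subsection{Error Analysis of the Knowledge-based SVM}

The analysis has three parts. First, a deterministic theorem links the utility deficit to a sample error and a regularization error. Second, we estimate the sample error. Third, we estimate the regularization error.

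\begin{definition}
Let $\bar f_q$ be $f_q$ extended by zero outside $X$. The \textbf{local sample mass}, the \textbf{sample error} and the \textbf{regularization error} are
\begin{align*}
\mathcal N(\z)&=\sup_{x\in\R^n}\frac1m\,\#\{i:x_i\in B(x,\sigma)\},\\
\mathcal S(\z)&=\sup_{x\in\R^n}\Big|\frac1m\sum_{i=1}^mw_iy_iK(x,x_i)-\int K(x,x')\Delta(x')\,d\rho_X(x')\Big|,\\
\mathcal D(\sigma)&=\int\omega(\bar f_q,\sigma h)\,p(h)\,dh .
\end{align*}
\end{definition}

The next theorem is the core of the paper. Its proof adapts two standard tools for variational inequalities, the maximum principle and truncated test functions \cite{KS}.

\begin{theorem}\label{thm:bridge}
There are $\varepsilon,c>0$, depending only on $n$ and $\alpha$, with the following property. Suppose that $\rho_X$ has a density bounded by $C_0$ and that the sample satisfies
\begin{equation}\label{eq:cond}
Cw_{\max}\max\{\mathcal N(\z),\,2^nC_0\sigma^n\}\le\varepsilon,\qquad C\,\mathcal S(\z)\le\tfrac18 .
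\end{equation}
Then the solution of \eqref{eq:svm} with the kernel \eqref{eq:kernel} satisfies
\[
\Def(f_\z)\le\frac{c}{C\sigma^n}\,\mathcal D(\sigma).
\]
\end{theorem}

\begin{proof}
The constants $c$ below do not depend on $\varepsilon\in(0,1]$, which we decrease finitely many times. Replace $x$ by $x/\sigma$ and keep the names of all points, sets, functions and measures. The kernel becomes $G(x-x')$, and the density of $\rho_X$ is now at most $C_0\sigma^n$. With the coefficients of \eqref{eq:kkt}, define
\[
\nu=\frac Cm\sum_ia_iw_iy_i\delta_{x_i},\qquad
\zeta=\frac Cm\sum_i(1-a_i)w_iy_i\delta_{x_i},\qquad
d\lambda=C\Delta\,d\rho_X ,
\]
and $\mu=\frac Cm\sum_iw_i\delta_{x_i}$. By \eqref{eq:cond}, all four measures are $\varepsilon$-light, and $|\lambda|$ has density at most $1$. Put $f=f_\z=G*\nu$ and $g=G*(\lambda-\zeta)$. Both functions vanish at infinity, and
\begin{equation}\label{eq:fg}
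\|f-g\|_\infty=\|G*(\nu+\zeta-\lambda)\|_\infty=C\,\mathcal S(\z)\le\tfrac18 .
\end{equation}
The quantity $\Omega=\int\omega(\bar f_q,h)p(h)\,dh$, computed in the new coordinates, equals $\sigma^{-n}\mathcal D(\sigma)$. By \eqref{eq:def} it suffices to prove
\begin{equation}\label{eq:goal}
|\lambda|(W)\le c\,\Omega,\qquad\text{where } W=\{x\in X:f_q(x)f(x)\le0\}.
\end{equation}
We do this in four steps.

\medskip
(1) \emph{We show that $\|f\|_\infty\le2$.}
Suppose that $M=\|f\|_\infty>2$. The supremum is attained at some $x_0$. We treat the case $f(x_0)=M$; the other case is symmetric. Let $S=\{f\le3M/4\}$ and $I=\{i:y_i=1,\ a_i>0\}$. For $i\in I$ we have $f(x_i)\le1<M/2$ by \eqref{eq:kkt}. Lemma \ref{lem:light} gives $\|\nabla f\|_\infty\le c\sqrt{\varepsilon M}\le M/4$ for small $\varepsilon$, so $B(x_i,1)\subset S$. By \eqref{eq:pJ}, and by \eqref{eq:spread} applied to $\mu$ and $F=\one_S\,p(x_0-\cdot)$,
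\[
Lf(x_0)=(p*\nu)(x_0)\le\frac Cm\sum_{i\in I}w_i\,p(x_0-x_i)\le c\varepsilon\int_Sp(x_0-x)\,dx .
\]
On the other hand, $x_0$ is a maximum point and $M-f\ge1/2$ on $S$, so
\[
Lf(x_0)=\int(M-f(x))J(x_0-x)\,dx\ge\frac1c\int_Sp(x_0-x)\,dx .
\]
The last integral is positive because $f$ vanishes at infinity. The two bounds are incompatible for small $\varepsilon$.

It follows from \eqref{eq:fg} that $\|g\|_\infty\le3$. Since $\lambda-\zeta$ is $2\varepsilon$-light, Lemma \ref{lem:light} gives, for small $\varepsilon$,
\begin{equation}\label{eq:grad}
\|\nabla g\|_\infty\le c\sqrt\varepsilon\le\tfrac18 .
\end{equation}

\medskip
(2) \emph{We test the equation $Lg=p*(\lambda-\zeta)$.}
Let $T$ be the odd function with $T(t)=\min\{1,(4t-1)_+\}$ for $t\ge0$. It is nondecreasing, vanishes on $[-\frac14,\frac14]$, and equals $1$ on $[\frac12,\infty)$. The function $\tau=T\circ g$ is Lipschitz with compact support. We claim that every compactly supported Lipschitz function $v:\R^n\to[-1,1]$ satisfies
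\begin{equation}\label{eq:test}
\int p*(v-\tau)\,d\lambda\le\mathcal Q(g,v).
\end{equation}
Since $p$ is even, \eqref{eq:ibp} with $\phi=v-\tau$ gives
\begin{equation}\label{eq:id}
\int p*\phi\,d\lambda=\mathcal Q(g,v)-\mathcal Q(g,\tau)+\int p*\phi\,d\zeta .
\end{equation}
Define
\[
\Gamma(x)=\int\big(g(x)-g(x')\big)\big(\tau(x)-\tau(x')\big)J(x-x')\,dx' .
\]
The integrand is nonnegative because $T$ is nondecreasing, and $\int\Gamma=2\mathcal Q(g,\tau)<\infty$.

Take $i$ with $a_i<1$ and take $x\in B(x_i,1)$. By \eqref{eq:kkt}, \eqref{eq:fg} and \eqref{eq:grad}, we have $y_ig(x)\ge3/4$, and hence $\tau(x)=y_i$. For every $x'$,
\[
y_i\phi(x')\le1-y_i\tau(x')=y_i\big(\tau(x)-\tau(x')\big)\le4\big(g(x)-g(x')\big)\big(\tau(x)-\tau(x')\big).
\]
The last inequality is trivial if $\tau(x')=y_i$. Otherwise $y_ig(x')<1/2$, so that $y_i(g(x)-g(x'))\ge1/4$, and it holds again. Multiply by $p(x_i-x')$ and integrate over $x'$. Since $p(x_i-x')\le cJ(x-x')$ by \eqref{eq:pJ}, we obtain
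\[
y_i\,(p*\phi)(x_i)\le c\,\Gamma(x)\qquad\text{for all }x\in B(x_i,1).
\]
Averaging over this ball and using \eqref{eq:spread} for $\mu$ yields
\[
\int p*\phi\,d\zeta\le c\,\frac Cm\sum_iw_i\int_{B(x_i,1)}\Gamma\le c\varepsilon\,\mathcal Q(g,\tau).
\]
For small $\varepsilon$ the right side is at most $\mathcal Q(g,\tau)$, and \eqref{eq:id} gives \eqref{eq:test}.

\medskip
(3) \emph{We pass to the misclassified set.}
By \eqref{eq:grad} and dominated convergence, for small $\varepsilon$,
\[
\|p*\tau-\tau\|_\infty\le\int\min\{2,c\sqrt\varepsilon\,|h|\}\,p(h)\,dh\le\tfrac12 .
\]
On $W$ we have $f_qg\le1/8$ by \eqref{eq:fg}. Hence $f_q\tau\le0$ and $f_q\cdot(p*\tau)\le1/2$ there. On all of $X$ we have $f_q\cdot(p*\tau)\le1$. Using $d\lambda=f_q\,d|\lambda|$, then \eqref{eq:test} and the bound on the density of $|\lambda|$, we get
\begin{equation}\label{eq:W}
\tfrac12|\lambda|(W)\le\int\big(1-f_q\cdot(p*\tau)\big)\,d|\lambda|
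=\int(\bar f_q-p*\tau)\,d\lambda\le\|\bar f_q-p*v\|_1+\mathcal Q(g,v).
\end{equation}

\medskip
(4) \emph{We choose $v$.}
Fix a smooth probability density $\psi$ supported in $B(0,1)$ and let $v=\psi*\bar f_q$. Since $\psi+|\nabla\psi|\le cp$ and $\int\nabla\psi=0$,
\begin{gather*}
\|\bar f_q-p*v\|_1\le\|\bar f_q-p*\bar f_q\|_1+\|\bar f_q-\psi*\bar f_q\|_1\le c\,\Omega,\\
\|\nabla v\|_1\le\int|\nabla\psi(h)|\,\omega(\bar f_q,h)\,dh\le c\,\Omega .
\end{gather*}
Thus $\omega(v,h)\le\min\{c|h|\Omega,\ \omega(\bar f_q,h)\}$. By step (1), $|g(x+h)-g(x)|\le c\min\{1,|h|\}$. Together with \eqref{eq:pJ}, this gives
\[
\mathcal Q(g,v)\le c\,\Omega\int_{|h|<1}|h|^2J(h)\,dh+c\int_{|h|\ge1}\omega(\bar f_q,h)J(h)\,dh\le c\,\Omega .
\]
Substituting into \eqref{eq:W} proves \eqref{eq:goal}.
\end{proof}

To verify \eqref{eq:cond}, we use Talagrand's inequality \cite{Tal} combined with the moment bound of Gin\'e and Guillou \cite[Proposition 2.1]{GG}.

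\begin{lemma}\label{lem:tal}
Let $\mathcal F$ be a pointwise measurable class of functions $Z\to[-1,1]$. Suppose that its covering number at radius $u\in(0,1)$ is at most $(A/u)^V$ in $L^2$ of every probability measure, and that $\sup_{F\in\mathcal F}\E F^2\le v$ with $0<v\le1$. Let $t\ge1$ and $b=t+\log(1/v)$. Then, with probability at least $1-e^{-t}$,
\[
\sup_{F\in\mathcal F}\Big|\frac1m\sum_{i=1}^mF(x_i,y_i)-\E F\Big|\le c_{A,V}\Big(\sqrt{\frac{vb}m}+\frac bm\Big).
\]
\end{lemma}

Indicators of balls and the functions $K(x,\cdot)$, $x\in\R^n$, are monotone functions of quadratic polynomials. They therefore form VC-subgraph classes and satisfy the covering condition with $A,V$ depending only on $n$ \cite[Section 2.6]{VW}. Multiplying by the fixed function $y\,w(x,y)/w_{\max}$ preserves this condition.

From now on let $m\ge3$ and $0<\delta<1$ satisfy $\ell:=\log(m/\delta)\le m$, and set
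\begin{equation}\label{eq:par}
\sigma=\Big(\frac\ell m\Big)^{1/n},\qquad
\Lambda=\begin{cases}1,&\alpha<n/2,\\ \sqrt{\log(e/\sigma)},&\alpha=n/2,\\ \sigma^{-\alpha}\sqrt{\log(e/\delta)/m},&\alpha>n/2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:sample}
Let $\rho_X$ have a density bounded by $C_0$. There is $c=c(n,\alpha,C_0,w_{\max})$ such that $\Lambda\ge1/c$ and, with probability at least $1-\delta$,
\[
\mathcal N(\z)\le c\,\sigma^n,\qquad \mathcal S(\z)\le c\,\Lambda\sigma^n .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:tal} to the balls of radius less than $2\sigma$, with $v=\min\{1,4^nC_0\sigma^n\}$ and $t=\log(3/\delta)$. As $v\ge1/m$, we have $b\le2\ell=2m\sigma^n$. The bound on $\mathcal N(\z)$ follows with probability at least $1-\delta/3$.

Let $\alpha\le n/2$, so that $\Lambda\ge1$. For every $x\in\R^n$,
\[
\int K(x,x')^2\,d\rho_X(x')\le C_0\sigma^n\int_{B(0,1/\sigma)}G^2+\sigma^{2(n-\alpha)}\le c\,\Lambda^2\sigma^n .
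\]
Apply Lemma \ref{lem:tal} to the functions $(x',y)\mapsto y\,w(x',y)K(x,x')/w_{\max}$, with $v=\min\{1,c\Lambda^2\sigma^n\}$, $c\ge1$, and the same $t$. Again $b\le2m\sigma^n$, and the bound on $\mathcal S(\z)$ follows with probability at least $1-\delta/3$.

Now let $\alpha>n/2$. Since $1/2<\alpha/n<1$ and $\log(1/\delta)\le m$,
\[
\sigma^\alpha\le\Big(\frac{\log m}m\Big)^{\alpha/n}+\Big(\frac{\log(1/\delta)}m\Big)^{\alpha/n}\le c\sqrt{\frac{\log(e/\delta)}m},
\]
so $\Lambda\ge1/c$. Let $\xi$ be the signed measure $\frac1m\sum_iw_iy_i\delta_{x_i}-\Delta\rho_X$. For each integer $j\ge0$ with $2^{-j}\ge\sigma$, apply Lemma \ref{lem:tal} to the weighted indicators of balls of radius less than $2^{1-j}$, taking all balls when $j=0$. Use $v=\min\{1,4^nC_02^{-jn}\}$ and $t=\log(2^{j+2}/\delta)$. Then $b\le c\log(e2^j/\delta)\le c\ell\le cm2^{-jn}$, so the square root term dominates up to a constant. With probability at least $1-\delta/2$ we therefore have, for all $x$ and $r>0$,
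\[
|\xi(B(x,r))|\le c\sqrt{\bar r^{\,n}\log(e/\bar r)\log(e/\delta)/m},\qquad\bar r=\min\{1,\max\{r,\sigma\}\}.
\]
Differentiating the radial profile of $K$ gives $K(x,x')=\int_0^\infty\one(|x-x'|\le r)k(r)\,dr$, where $0\le k(r)\le c\sigma^{n-\alpha}\max\{r,\sigma\}^{\alpha-n-1}$. Hence
\[
\mathcal S(\z)\le c\,\Lambda\sigma^n\int_0^\infty\bar r^{\,n/2}\sqrt{\log(e/\bar r)}\,\max\{r,\sigma\}^{\alpha-n-1}\,dr .
\]
The integral is bounded uniformly in $\sigma$ because $n/2<\alpha<n$.
\end{proof}

It remains to estimate the regularization error. Here we use that $f_q$ takes only two values.

\begin{theorem}\label{thm:reg}
If $\rho\in\mathcal P(s,R)$ and $\alpha\ge2s$, then $\mathcal D(\sigma)\le c\,(1+R^2)\,\sigma^{2s}$ with $c=c(n,\alpha,s)$.
\end{theorem}

\begin{proof}
For almost all $x,x'\in\R^n$,
\[
|\bar f_q(x)-\bar f_q(x')|\le\tfrac12|\tilde f_q(x)-\tilde f_q(x')|^2+|\one_X(x)-\one_X(x')|^2 .
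\]
Since $\alpha\ge2s$, we also have
$\sigma^{-n}p(h/\sigma)=c\,\sigma^\alpha(\sigma^2+|h|^2)^{-(n+\alpha)/2}\le c\,\sigma^{2s}|h|^{-n-2s}$. Thus
\[
\mathcal D(\sigma)=\int\omega(\bar f_q,h)\,\sigma^{-n}p(h/\sigma)\,dh\le c\,\sigma^{2s}\big([\tilde f_q]_s^2+[\one_X]_s^2\big).\qedhere
\]
\end{proof}

The three theorems combine to give our main result.

\begin{theorem}\label{thm:main}
Let $0<\alpha<\min\{2,n\}$. There is $\theta_0=\theta_0(n,\alpha,C_0,w_{\max})>0$ with the following property. Let $f_\z$ solve \eqref{eq:svm} with the kernel \eqref{eq:kernel}, the parameters \eqref{eq:par}, and $C=\theta/(\Lambda\sigma^n)$, where $0<\theta\le\theta_0$. For every $s\in(0,1/2)$ with $2s\le\alpha$ and every $\rho\in\mathcal P(s,R)$, with probability at least $1-\delta$,
\[
\mathcal U(f_q)-\mathcal U(\sgn f_\z)\le\frac{c\,(1+R^2)}\theta\,\Lambda\sigma^{2s},\qquad c=c(n,\alpha,s).
\]
In particular, we obtain the following rates.
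\begin{enumerate}
\item[(i)] If $4s<n$, which always holds for $n\ge2$, take $2s\le\alpha<\min\{2,n/2\}$. Then $C=\theta m/\log(m/\delta)$ and
\[
\Lambda\sigma^{2s}=\Big(\frac{\log(m/\delta)}m\Big)^{2s/n}.
\]
\item[(ii)] If $n=1$ and $s>1/4$, take $\alpha=2s$. Then $\Lambda\sigma^{2s}=\sqrt{\log(e/\delta)/m}$.
\item[(iii)] If $n=1$ and $s=1/4$, take $\alpha=1/2$. Then $\Lambda\sigma^{2s}\le\sqrt2\,\log(m/\delta)/\sqrt m$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the event of Theorem \ref{thm:sample}, each of $C\mathcal N(\z)$, $C\sigma^n$ and $C\mathcal S(\z)$ is at most $\theta$ times a constant depending on $n,\alpha,C_0,w_{\max}$. So \eqref{eq:cond} holds if $\theta_0$ is small enough, and Theorem \ref{thm:bridge} gives
\begin{equation}\label{eq:general}
\Def(f_\z)\le c\,\theta^{-1}\Lambda\,\mathcal D(\sigma).
\end{equation}
Now apply Theorem \ref{thm:reg}. The three cases follow from \eqref{eq:par}, using $\log(e/\sigma)\le2\ell$ in case (iii).
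\end{proof}

\subsection{Optimality of the Learning Rate}

The lower bound uses the standard methods of Fano and Le Cam. The optimal classifier in the construction is positive on many small scattered cubes, and the logarithm is the price of locating them.

\begin{theorem}\label{thm:lower}
Let $R\ge3\|\one_X\|_{H^s}$ and let $w$ be any cost function. There are $c,m_0>0$, depending only on $n,s,w_{\min},w_{\max}$, with the following property. For $m\ge m_0$ and every algorithm $\z\mapsto\hat f$, possibly randomized, there is $\rho\in\mathcal P(s,R)$ such that, with probability at least $1/4$,
\[
\Def(\hat f)\ge c\,\max\Big\{\Big(\frac{\log m}m\Big)^{2s/n},\ \frac1{\sqrt m}\Big\}.
\]
\end{theorem}

\begin{proof}
We prove the two bounds separately. In both, $\rho_X$ is uniform.

\medskip
(1) Put
\[
\eta_0=\frac{w_{\min}}{2(w_{\min}+w_{\max})},\qquad\kappa=(1-2\eta_0)\log\frac{1-\eta_0}{\eta_0},\qquad
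N=\Big\lceil\Big(\frac{8n\kappa m}{s\log m}\Big)^{1/n}\Big\rceil .
\]
Divide $X$ into $N^n$ cubes of side $1/N$, and form $k=\lfloor N^{n-2s}\rfloor$ disjoint groups of $d=\lfloor N^{2s}\rfloor$ cubes each. A vector $u\in\{1,\dots,d\}^k$ selects one cube from each group. Let $E_u$ be the union of the selected cubes, and define $\rho_u$ by $\eta=1-\eta_0$ on $E_u$ and $\eta=\eta_0$ elsewhere.

Then $\Delta\ge w_{\min}/2$ on $E_u$ and $\Delta\le-w_{\min}/2$ elsewhere, so we may take $\tilde f_q=2\one_{E_u}-\one_X$. The expression \eqref{eq:per} is subadditive in $E$. By scaling, $[\one_{E_u}]_s^2\le kN^{2s-n}[\one_X]_s^2\le[\one_X]_s^2$. Hence $\rho_u\in\mathcal P(s,R)$.

Let $u$ be uniformly distributed, and let $\rho_*$ be the distribution with $\eta\equiv\eta_0$. The mutual information satisfies
\[
I(u;\hat f)\le I(u;\z)\le m\max_u\mathrm{KL}(\rho_u\|\rho_*)=m\kappa kN^{-n}\le\frac{sk\log m}{8n}.
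\]
Say that $\hat f$ \emph{succeeds} for $u$ if $\sgn\hat f$ differs from the optimal classifier of $\rho_u$ on a set of volume less than $kN^{-n}/4$. If one function succeeds for both $u$ and $u'$, these vectors differ in fewer than $k/4$ coordinates. A fixed function therefore succeeds for at most $2^kd^{k/4}$ vectors. For large $m$ we have $d\ge16$ and $\log d\ge(s/n)\log m$, so these vectors make up a fraction at most $P_0=d^{-k/2}$ of all vectors. Fano's inequality, in the form obtained by applying data processing to the event of success, gives
\[
\Pr(\hat f\text{ succeeds for }u)\le\frac{I(u;\hat f)+\log2}{\log(1/P_0)}\le\frac14+\frac{2n\log2}{sk\log m}\le\frac12
\]
for large $m$. So for some $u$, failure has probability at least $1/2$ under $\rho_u$. On that event, \eqref{eq:def} gives $\Def(\hat f)\ge w_{\min}kN^{-n}/8\ge c(\log m/m)^{2s/n}$.

\medskip
(2) For $0<t\le w_{\min}/2$, define $\rho_\pm$ by
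\[
\eta_\pm(x)=\frac{w(x,-1)\pm t}{w(x,1)+w(x,-1)}.
\]
Then $\Delta\equiv\pm t$, so both distributions lie in $\mathcal P(s,R)$, and the deficits of any function under the two add up to $t$. The functions $\eta_\pm$ are bounded away from $0$ and $1$, so $\mathrm{KL}(\rho_+^m\|\rho_-^m)\le cmt^2$. This is at most $1/2$ when $t$ is a small multiple of $m^{-1/2}$. By Pinsker's inequality the total variation distance is then at most $1/2$. Hence $\Def(\hat f)\ge t/2$ with probability at least $1/4$ under one of the two distributions.
\end{proof}

For every fixed $\delta<1/4$ and every $(n,s)\ne(1,1/4)$, Theorems \ref{thm:main} and \ref{thm:lower} match up to a constant factor. The minimax rate is thus $\max\{(\log m/m)^{2s/n},m^{-1/2}\}$, and the knowledge-based SVM attains it. In case (i), the choice $\delta=1/m$ gives the optimal rate in expectation as well.

\section{Discussions}

We first describe the scope of the result, and then compare it with what a fixed Gaussian kernel can achieve.

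\subsection{The Generality of the Result}

For $n\ge3$ we may take $\alpha=5/4$. None of $\alpha$, $\sigma$ and $C$ then depends on $s$ or $R$, so a single SVM attains the minimax rate for all $s\in(0,1/2)$, without a validation step.

Inequality \eqref{eq:general} needs only the bound on the density. Translations are continuous in $L^1$, so $\mathcal D(\sigma)\to0$ as $\sigma\to0$. The classifier of case (i) is therefore consistent without any smoothness assumption. If $\omega(\bar f_q,h)\le c|h|^\beta$ with $\beta<\alpha$, then $\mathcal D(\sigma)\le c\sigma^\beta$, because $p$ has a finite moment of order $\beta$. Decision sets of finite perimeter satisfy this with $\beta=1$. For $n\ge3$ the same SVM therefore learns them at the rate $(\log m/m)^{1/n}$, which is the rate obtained in \cite{SN} with dyadic trees under a box-counting condition.

The first construction in Theorem \ref{thm:lower} has $|\Delta|\ge w_{\min}/2$ everywhere. So when $4s<n$, even this strong noise condition does not improve the minimax rate. Finally, the upper bound uses only the measurability and boundedness of $w$. Once $f_q$ has the assumed smoothness, no regularity of the expert's region $\mathcal A_+$ is needed.

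\subsection{Comparison to the Fixed Gaussian Kernel}

The proof in \cite{CG} uses a fixed Gaussian kernel with $C=m^\gamma$, $0<\gamma<1$. Slow approximation in norm \cite{SZ} does not by itself imply that the sign of $f_\z$ converges slowly. The next result shows that it does, already for equal costs.

\begin{proposition}
Let $w\equiv1$, let $K(x,x')=\exp(-|x-x'|^2/\sigma^2)$ with $\sigma$ fixed, and let $C=m^\gamma$ with $0<\gamma<1$. There are $R=R(n,s)$ and distributions $\rho_m\in\mathcal P(s,R)$ under which, with probability tending to one,
\[
\Def(f_\z)\ge\tfrac1{16}\lceil\log m\rceil^{-2sn/(n-2s)}.
\]
\end{proposition}

\begin{proof}
Let $k=\lceil\log m\rceil$ and $r=k^{-2s/(n-2s)}$. Define $\chi_0$ on $[-1,1]$ by $\chi_0(\cos\vartheta)=\sgn\sin((k+1)\vartheta)$ for $0\le\vartheta\le\pi$. This classical function has $k$ interior sign changes. It is orthogonal to every polynomial $P$ of degree less than $k$, since $P(\cos\vartheta)\sin\vartheta$ is a sine polynomial of degree at most $k$. Write $x^{(1)}$ for the first coordinate of $x$, and put $\chi(x)=\chi_0(2x^{(1)}/r-1)$ on $[0,r]^n$ and $\chi=0$ elsewhere.

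Let $\rho_m$ have uniform marginal and $\Delta=2\eta-1=\frac14+\frac12\chi$. Then $f_q=-1$ exactly on $E=\{\chi=-1\}$. This set has volume $r^n/2$, and $\omega(\one_E,h)\le c\min\{r^n,kr^{n-1}|h|\}$. By \eqref{eq:per}, $[\one_E]_s^2\le cr^{n-2s}k^{2s}=c$. Hence $\rho_m\in\mathcal P(s,R)$ for some $R=R(n,s)$.

The reproducing property gives $|\partial_1^kf|\le\sigma^{-k}\sqrt{(2k)!/k!}\,\|f\|_K\le(2/\sigma)^k\sqrt{k!}\,\|f\|_K$. Taylor's formula in $x^{(1)}$ and the orthogonality of $\chi_0$ then give, for large $m$,
\[
\Big|\int\chi f\Big|\le\frac{(2/\sigma)^k}{\sqrt{k!}}\,\|f\|_K\le\frac{\|f\|_K}m\qquad(f\in\mathcal H_K).
\]
Let $\Phi_x(t)=\eta(x)(1-t)_++(1-\eta(x))(1+t)_+$ and $\mathcal E(f)=\int_X\Phi_x(f(x))\,dx$. The difference $\Phi_x(t)-\Phi_x(1)$ is at least $\Delta(x)(1-t)$ for $t\le1$, and equals $(1-\eta(x))(t-1)$ for $t\ge1$. In both cases $\Phi_x(t)-\Phi_x(1)+\frac12\chi(x)(t-1)\ge\frac18|t-1|$. Since $\int\chi=0$, it follows that
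\begin{equation}\label{eq:gauss}
\frac18\int_X|f-1|\le\mathcal E(f)-\mathcal E(1)+\frac{\|f\|_K}{m}.
\end{equation}

Comparison with $f=0$ in \eqref{eq:svm} gives $\|f_\z\|_K\le\sqrt{2C}$. The Rademacher bound for this ball \cite{BM} gives, for every $f_0\in\mathcal H_K$,
\[
\E\,\mathcal E(f_\z)\le\mathcal E(f_0)+\frac{\|f_0\|_K^2}{2C}+c\sqrt{C/m}.
\]
Take $f_0(x)=e^{-|x|^2/b^2}$ with $b=C^{1/(n+2)}$, which exceeds $\sigma$ for large $m$. Then $|f_0-1|\le n/b^2$ on $X$, and the Fourier formula for the norm gives
\[
\|f_0\|_K^2\le c\,b^{2n}\int e^{-(b^2/2-\sigma^2/4)|t|^2}\,dt\le c\,b^n .
\]
By \eqref{eq:gauss}, $\E\int_X|f_\z-1|\le c\,(C^{-2/(n+2)}+\sqrt{C/m})=o(r^n)$. Markov's inequality shows that $\vol\{x\in X:f_\z(x)<0\}\le r^n/4$ with probability tending to one. In that case $f_\z$ misclassifies a subset of $E$ of volume at least $r^n/4$, on which $|\Delta|=1/4$.
\end{proof}

\section{Conclusion}

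Under the assumptions of Chen and Gao, the knowledge-based SVM with a rational quadratic kernel approaches the maximal utility at the minimax rate. The key step is Theorem \ref{thm:bridge}, which bounds the utility deficit directly from the optimality conditions of the SVM.

Three questions remain. At the single pair $(n,s)=(1,1/4)$, our upper bound $\log m/\sqrt m$ exceeds our lower bound by a factor $\sqrt{\log m}$. We have not determined the best rate for Gaussian kernels when the width and $C$ are both tuned freely. Finally, the constant $\theta_0$ depends on the density bound $C_0$ and has not been optimized, so a data-driven choice of $C$ would be useful in practice.

\end{document}
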